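\documentclass[reqno,11pt]{amsart}
\usepackage{amsmath,amsthm,amsfonts,amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Wc}{W^o}
\DeclareMathOperator{\Rea}{Re}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\begin{document}

\title[The Tucci--Whiting Limit Theorem]{A Short Proof of the Tucci--Whiting Limit
Theorem for Random Polynomials on the Unit Circle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In this paper we give a short proof of a limit theorem of Tucci and Whiting. Let
$P_N(z)=\prod_{k=1}^N(z-z_k)^{n_k}$, where the roots $z_k$ are independent and uniform
on the unit circle and the $n_k$ are fixed positive integers, and put
$s_N^2=\sum_{k=1}^N n_k^2$. Under their regularity condition, which is equivalent to
$\max_{k\le N}n_k/s_N\to0$, the random variable $s_N^{-1}\log\max_{|z|=1}|P_N(z)|^2$
converges weakly to the almost surely positive maximum $I^*$ of a Gaussian process
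built from the Brownian bridge. The proof rests on one estimate, a consequence of the
positivity of the Poisson kernel, which allows the unit circle to be replaced by a
smaller circle that does not depend on $N$. There the ordinary central limit theorem
is enough.
\end{abstract}

\maketitle

\section{Introduction}\label{sec_intro}

Polynomials with independent random roots have been studied for their critical points,
their lemniscates and their size (see \cite{Sub,GRS,TW}). The question of size arose in
random matrix theory, where the maximum of such a polynomial on the unit circle gives a
bound for the least singular value of a random Vandermonde matrix (see \cite{JOTP}).
Tucci and Whiting \cite{TW} then allowed the roots to have multiplicities, and
identified the limit law of the normalized logarithm of this maximum.

The setting is the following. Fix positive integers $n_1,n_2,\ldots$, draw
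$z_1,z_2,\ldots$ independently and uniformly from the unit circle, and put
$P_N(z)=\prod_{k=1}^N(z-z_k)^{n_k}$ and $s_N^2=\sum_{k=1}^Nn_k^2$. The main theorem of
\cite{TW} (Theorem~4 there) states that if
\begin{equation}\label{eqn_cond}
\lim_{N\to\infty}\sum_{k=1}^N e^{-\epsilon s_N/n_k}=0\qquad\text{for every }\epsilon>0,
\end{equation}
then
\begin{equation}\label{eqn_main}
T_N^*:=\frac1{s_N}\log\max_{|z|=1}|P_N(z)|^2\;\Rightarrow\;I^*,
\end{equation}
where $\Rightarrow$ denotes weak convergence and $I^*$ is the almost surely positive
random variable defined in Section~\ref{sec_limit}.

The argument in \cite{TW} stays on the unit circle. It uses Lindeberg estimates for the
unbounded logarithm, a truncation of its singularity, and the convergence of the
empirical process in Skorohod space, and arrives at the joint limit law of
$s_N^{-1}\log|P_N|^2$ at the dyadic angles. This gives
$\liminf\PP(T_N^*>\tau)\ge\PP(I^*>\tau)$. For the opposite bound one must also exclude
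high narrow peaks, and that step is not written out there. (These comments, and the
numbering we quote, refer to the arXiv version of \cite{TW}, which contains the only
earlier argument for \eqref{eqn_main} that we have examined.) Convergence in the uniform
norm is of no help, since $\log|P_N|=-\infty$ at every root.

In this work we prove \eqref{eqn_main} in full, under \eqref{eqn_cond}, by moving inside
the disc. The radial derivative of $\log|P_N|^2$ is, up to a factor $1/|z|$, a constant
minus a sum of independent Poisson kernels. These kernels are positive, so the logarithm
may fall steeply on the way to the boundary but is unlikely to rise by much. Hence
$T_N^*$ is close, uniformly in $N$, to the maximum over a fixed smaller circle, and only
finitely many Taylor coefficients matter there. No empirical process, weak convergence
in a function space or chaining is needed, and no result of \cite{TW} is assumed.

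The individual devices have precedents. Paquette and Zeitouni \cite[Lemma~1.3]{PZ} follow
the ray from the maximizing point into the disc, with a deterministic bound for
distances of order $1/N$. The exponential moment bound for nonnegative summands is the
one behind Maurer's inequality \cite{Maurer}. Bounding a random maximum by the integral
of an exponential goes back to Salem and Zygmund \cite{SZ}, and the expansion in power
sums is standard for random unitary matrices (see \cite{HKO}). What we add is the
uniform estimate of Theorem~\ref{thm_radial} and the resulting route to
\eqref{eqn_main}.

\section{Random Polynomials Inside the Disc}\label{sec_disc}

\subsection{Notation and the Regularity Condition}

Let $a_k:=n_k/s_N$ for $k\le N$, so that $\sum_k a_k^2=1$, and let
$\alpha_N:=\max_{k\le N}a_k$. Since $e^{-x}\le 6x^{-3}$ for $x>0$,
$$
e^{-\epsilon/\alpha_N}\le\sum_{k=1}^Ne^{-\epsilon/a_k}
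\le\frac6{\epsilon^3}\sum_{k=1}^Na_k^3\le\frac{6\alpha_N}{\epsilon^3}.
$$
Thus \eqref{eqn_cond} says exactly that $\alpha_N\to0$. Define
$$
u_N(z):=\frac1{s_N}\log|P_N(z)|^2=\sum_{k=1}^Na_k\log|z-z_k|^2,
\qquad M_N(r):=\max_{|z|=r}u_N(z).
$$
By the maximum modulus principle, $M_N(r)\le M_N(1)=T_N^*$ for $r<1$.

\subsection{The Radial Estimate}

The next Theorem is the heart of the proof. It does not require \eqref{eqn_cond}.

\begin{theorem}[Radial Estimate]\label{thm_radial}
For every $N$, all positive integers $n_1,\ldots,n_N$ and every $0<r<1$,
\begin{equation}\label{eqn_radial}
\E\,|T_N^*-M_N(r)|\le\frac2r\int_0^{(1-r)/2}\frac{\log(e/\delta^2)}{\sqrt\delta}\,d\delta .
\end{equation}
In particular, the left side tends to $0$ as $r\uparrow1$, uniformly in $N$.
\end{theorem}

\begin{proof}
For $|z|<1$ let
$$
h(z):=\sum_{k=1}^Na_k\Rea\frac{2z}{z-z_k}=\sum_{k=1}^Na_k\big(1-p_k(z)\big),
\qquad p_k(z):=\frac{1-|z|^2}{|z-z_k|^2}.
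$$
The function $h$ is harmonic, so $H(t):=\max_{|z|=t}h(z)\ge h(0)=0$. Also
$h(t\zeta)=t\,\frac{d}{dt}u_N(t\zeta)$ for $|\zeta|=1$. Choose $\zeta$ with
$u_N(\zeta)=T_N^*$. This point is not a root, and integration along its radius gives
\begin{equation}\label{eqn_ray}
0\le T_N^*-M_N(r)\le u_N(\zeta)-u_N(r\zeta)\le\frac1r\int_r^1H(t)\,dt .
\end{equation}

To bound $\E H(t)$, write $t=1-2\delta$ and first fix a point $w$ with $|w|\le1-\delta$.
The Poisson kernel satisfies $0\le p_k(w)\le2/\delta$ and $\E\,p_k(w)=1$, and therefore
$\E\,p_k(w)^2\le2/\delta$. As $e^{-x}\le1-x+x^2/2$ for $x\ge0$, we have for all
$\lambda\ge0$
$$
\E\,e^{\lambda(1-p_k(w))}\le e^\lambda\big(1-\lambda+\lambda^2/\delta\big)
\le e^{\lambda^2/\delta}.
$$
Take $\lambda=a_k\sqrt\delta$ and multiply over $k$. By independence and
$\sum_ka_k^2=1$,
\begin{equation}\label{eqn_mgf}
\E\,e^{\sqrt\delta\,h(w)}\le e\qquad\text{for }|w|\le1-\delta .
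\end{equation}
If $|z|=t$, then $h(z)$ is the average of $h$ over the disc of radius $\delta$ about
$z$, and this disc lies in $\{|w|\le1-\delta\}$. So by Jensen's inequality, with $dA$
denoting area,
$$
e^{\sqrt\delta\,H(t)}\le\frac1{\pi\delta^2}\int_{|w|\le1-\delta}e^{\sqrt\delta\,h(w)}\,dA(w).
$$
By \eqref{eqn_mgf} the right side has expectation at most $e/\delta^2$. A second use of
Jensen's inequality gives $\E H(t)\le\delta^{-1/2}\log(e/\delta^2)$. Taking expectations
in \eqref{eqn_ray} now yields \eqref{eqn_radial}.
\end{proof}

\subsection{Limits on Smaller Circles}

We use twice the following elementary fact about real random variables, a special case
of \cite[Theorem~4.2]{Bill}.
\begin{itemize}
\item[(A)] Suppose that $X_{N,j}\Rightarrow Y_j$ as $N\to\infty$ for each $j$, and that
$Y_j\to Y$ almost surely and $\sup_N\E|X_N-X_{N,j}|\to0$ as $j\to\infty$. Then
$X_N\Rightarrow Y$.
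\end{itemize}
Indeed, if $f$ is bounded and $1$--Lipschitz, then $\limsup_N|\E f(X_N)-\E f(Y)|$ is at
most $\sup_N\E|X_N-X_{N,j}|+\E|f(Y_j)-f(Y)|$, which tends to $0$ as $j\to\infty$.

Since $|z-z_k|=|1-z\bar z_k|$, the series for the logarithm gives, for $|z|<1$,
\begin{equation}\label{eqn_series}
u_N(z)=2\Rea\sum_{m=1}^\infty\xi_{N,m}\frac{z^m}m,\qquad
\xi_{N,m}:=-\sum_{k=1}^Na_k\bar z_k^{\,m}.
\end{equation}
Let $\xi_1,\xi_2,\ldots$ be independent standard complex Gaussians, meaning that all
their real and imaginary parts are independent $N(0,1/2)$ variables. Define
\begin{equation}\label{eqn_u}
u(z):=2\Rea\sum_{m=1}^\infty\xi_m\frac{z^m}m,\qquad M(r):=\max_{|z|=r}u(z).
\end{equation}
Note that $\E|\xi_{N,m}|^2=\E|\xi_m|^2=1$. In particular $\sum_m|\xi_m|r^m/m$ has finite
mean for $r<1$, so the series for $u$ almost surely converges uniformly on $|z|\le r$.

\begin{theorem}\label{thm_inner}
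If \eqref{eqn_cond} holds, then $M_N(r)\Rightarrow M(r)$ for each $0<r<1$.
\end{theorem}

\begin{proof}
Write $z_k=e^{i\theta_k}$ and fix $j$. A real linear combination of the real and
imaginary parts of $\xi_{N,1},\ldots,\xi_{N,j}$ has the form $\sum_ka_kg(\theta_k)$,
where $g$ is a trigonometric polynomial of mean zero. The summands are independent,
centered and bounded by $\alpha_N\|g\|_\infty\to0$, and their variances add up to
$\E\,g(\theta_1)^2$. By Lindeberg's central limit theorem the sum converges weakly to
$N(0,\E\,g(\theta_1)^2)$. The functions $\cos m\theta$, $\sin m\theta$ $(m\ge1)$ are
orthogonal with mean square $1/2$, so the Cram\'er--Wold device gives
$$
(\xi_{N,1},\ldots,\xi_{N,j})\Rightarrow(\xi_1,\ldots,\xi_j).
$$
Let $X_{N,j}$ and $Y_j$ be the maxima on $|z|=r$ of the series \eqref{eqn_series} and
\eqref{eqn_u} cut off after $j$ terms. Such a maximum is a continuous function of the
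$j$ coefficients, so $X_{N,j}\Rightarrow Y_j$. Moreover $Y_j\to M(r)$ almost surely, and
$\E|M_N(r)-X_{N,j}|\le2\sum_{m>j}r^m/m$ for all $N$. Now apply (A).
\end{proof}

\section{Limit Distribution of $T_N^*$}\label{sec_limit}

It remains to recognize the boundary values of $u$ as the process of \cite{TW}. Let $B$
be a standard Brownian motion, and let
$$
\Wc(\theta):=B\Big(\frac\theta{2\pi}\Big)-\frac\theta{2\pi}B(1),\qquad 0\le\theta\le2\pi,
$$
be the Brownian bridge on $[0,2\pi]$, extended with period $2\pi$.\footnote{This is the
limit of the empirical process, which is the role of $\Wc$ in the proof of
\cite[Theorem~3]{TW}. The formula for $\Wc$ in the proof of \cite[Lemma~1]{TW} is larger
in law by a factor $\sqrt{2\pi}$. The factor does not affect that Lemma, but
\eqref{eqn_main} requires the present normalization.} Define
$$
I_\varphi:=\int_0^{2\pi}\big(\Wc(\varphi+\theta)-\Wc(\varphi)\big)
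\frac{\sin\theta}{1-\cos\theta}\,d\theta,\qquad I^*:=\max_\varphi I_\varphi .
$$
We write $\widehat f(m):=\frac1{2\pi}\int_0^{2\pi}f(\varphi)e^{-im\varphi}\,d\varphi$ for
Fourier coefficients.

\begin{lemma}\label{lem_bridge}
Almost surely, $I_\varphi$ exists for all $\varphi$ and is continuous in $\varphi$.
Furthermore $\widehat I(0)=0$, and the variables $m\widehat I(m)$, $m\ge1$, are
independent standard complex Gaussians.
\end{lemma}

\begin{proof}
Almost surely $B$ is H\"older continuous of order $1/3$ on $[0,1]$, and hence so is the
periodic function $\Wc$. The integrand defining $I_\varphi$ is then at most
$C\min(\theta,2\pi-\theta)^{-2/3}$ in absolute value, with a random constant $C$ that
does not depend on $\varphi$. Dominated convergence gives continuity, and Fubini's
theorem gives
$$
\widehat I(m)=\widehat{\Wc}(m)\int_0^{2\pi}(e^{im\theta}-1)\frac{\sin\theta}{1-\cos\theta}\,d\theta .
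$$
This vanishes for $m=0$. For $m\ge1$, the identity
$\frac{\sin\theta}{1-\cos\theta}=i\,\frac{e^{i\theta}+1}{e^{i\theta}-1}$ turns the
integrand into $i(1+e^{i\theta})\sum_{\ell=0}^{m-1}e^{i\ell\theta}$, whose integral is
$2\pi i$. Integrating by parts,
$$
m\widehat I(m)=im\int_0^{2\pi}e^{-im\theta}\,\Wc(\theta)\,d\theta
=\int_0^{2\pi}e^{-im\theta}\,d\Wc(\theta)=\int_0^1e^{-2\pi imt}\,dB(t).
$$
The real and imaginary parts of these variables are Wiener integrals of orthogonal
functions of squared norm $1/2$. They are therefore independent and $N(0,1/2)$.
\end{proof}

We can now prove the theorem of Tucci and Whiting.

\begin{theorem}\label{thm_main}
Let the roots $z_k$ be independent and uniform on the unit circle, and let the positive
integers $n_k$ satisfy \eqref{eqn_cond}, or equivalently $\max_{k\le N}n_k/s_N\to0$. Then
$$
T_N^*=\frac1{s_N}\log\max_{|z|=1}|P_N(z)|^2\;\Rightarrow\;I^*,
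$$
and $I^*>0$ almost surely. For every $\tau\ge0$,
$$
\liminf_{N\to\infty}\PP(T_N^*>\tau)\ge\PP(I^*>\tau),
$$
and $\PP(T_N^*>\tau)\to\PP(I^*>\tau)$ whenever $\PP(I^*=\tau)=0$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem_bridge} we may take $\xi_m=m\widehat I(m)$ in \eqref{eqn_u}. Then $u$
is the Poisson integral of the real continuous function $I$. Hence
$u(re^{i\varphi})\to I_\varphi$ uniformly as $r\uparrow1$, and $M(r)\to I^*$ almost
surely. Theorem~\ref{thm_inner} gives $M_N(r)\Rightarrow M(r)$ for each $0<r<1$, and
Theorem~\ref{thm_radial} gives $\sup_N\E|T_N^*-M_N(r)|\to0$ as $r\uparrow1$. Applying
(A) along a sequence $r_j\uparrow1$, we obtain $T_N^*\Rightarrow I^*$.

The two statements about $\tau$ are the portmanteau theorem for the open set
$(\tau,\infty)$. Positivity comes, as in \cite{TW}, from the vanishing mean: almost
surely $I$ is continuous, has integral zero, and is not identically zero because
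$\widehat I(1)=\xi_1\ne0$. Therefore $I^*>0$.
\end{proof}

\end{document}
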